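\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{mainthm}{Theorem \ref{thm:main}}
\newtheorem*{localthm}{Theorem \ref{thm:local}(a)}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rr}{\mathbf r}
\newcommand{\cc}{\mathbf c}
\newcommand{\component}[1]{\par\medskip\noindent\emph{#1.}\ }

\begin{document}
\title{Optimal connectivity of fiber graphs\\ of two-way tables under basic moves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact tests of independence use a random walk on the contingency tables with given row and column sums, in which each step changes a $2\times2$ submatrix by $\pm1$. We prove that the connectivity of the underlying graph equals its minimum degree, for tables of every size and for all margins. Potka had proved this for square tables whose margins all equal one number $r>2$. If there are at least three rows and three columns, and one of the two dimensions exceeds an absolute constant, we prove more: the largest number of disjoint paths between two tables is the smaller of their degrees, and every minimum separating set is the neighborhood of a vertex.
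\end{abstract}

\section{Introduction}

Let $m,n\ge2$, and let $\rr=(r_1,\dots,r_m)$ and $\cc=(c_1,\dots,c_n)$ be vectors of positive integers with the same sum. The vertices of the graph $G(\rr,\cc)$ are the non-negative integer $m\times n$ matrices with row sums $\rr$ and column sums $\cc$, called \emph{tables}. Two tables are adjacent if their difference is $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on some $2\times2$ submatrix and zero elsewhere. For example, $\rr=(2,2)$ and $\cc=(2,1,1)$ give four tables, with first rows $(2,0,0)$, $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. Only the first and the last are non-adjacent, so the graph is a rhombus with one diagonal.

These graphs carry the Markov chains that Diaconis and Sturmfels \cite{ds} use to test independence, and a small separating set is a possible bottleneck for such a chain. The connectivity $\kappa(G)$ of a graph is never larger than its minimum degree $\delta(G)$. Potka \cite{potka} considered the graph $G(n,r)$ of $n\times n$ tables with all margins equal to $r$, and showed that $\kappa(G(n,r))=\delta(G(n,r))=\binom n2$ for $r>2$. Our main result removes all conditions on the shape and the margins.

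\begin{mainthm}
For all $\rr$ and $\cc$, we have $\kappa(G(\rr,\cc))=\delta(G(\rr,\cc))$.
\end{mainthm}

The graphs are usually far from regular. In $G(n,r)$, a table without zero entries has degree $2\binom n2^2$, so one may hope for many more than $\binom n2$ disjoint paths between two such tables. Our second result gives the exact number when the tables are large.

\begin{localthm}
There is an absolute constant $n_0$ such that, if $m,n\ge3$ and $\max\{m,n\}\ge n_0$, then for all $\rr$ and $\cc$ any two distinct vertices $u,v$ of $G(\rr,\cc)$ are joined by $\min\{d(u),d(v)\}$ disjoint paths.
\end{localthm}

Under the same hypotheses, part (b) of that theorem shows that every minimum separating set is a neighborhood. We do not compute $n_0$. The appendix shows that neither hypothesis can be dropped.

The background is a conjecture of Engstr\"om, recorded in \cite{potka,hw}, that $\kappa=\delta$ for fiber graphs of reduced Gr\"obner bases. Hemmecke and Windisch \cite{hw} disproved it in general, even for large right-hand sides. They also showed that Graver moves give optimal edge-connectivity for the matrices of their basic counterexample. Theorem~\ref{thm:main} says that the conjecture holds for every fiber of the Gr\"obner basis of $2\times2$ minors. To our knowledge, Potka's theorem was the best earlier result in this direction. Another close relative is Liu's theorem \cite{liu} that $\kappa=\delta$ for base graphs of matroids, which covers two-row tables with all column sums one.

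As in \cite{liu} and \cite{potka}, we start from two vertices at distance two, and we use Potka's device of translating a short path by a further move. The number of paths to aim for is not known in advance, however. We therefore count the vertices of a separating set and find, during the count, a table whose degree is no larger. Neither Liu's nor Potka's theorem is used in the proofs.

\subsection{Background from algebraic statistics}

The row and column sums are the sufficient statistic of the independence model, and the set of tables with given sums is a \emph{fiber}. We write $ij$ for the cell in row $i$ and column $j$, and $e_{ij}$ for the corresponding unit matrix. Two cells are \emph{independent} if they lie in different rows and different columns. Independent cells $ij$ and $kl$ define the \emph{basic move}, or simply \emph{move},
\[
[ij,kl]=e_{il}+e_{kj}-e_{ij}-e_{kl}.
\]
The moves form a Markov basis, that is, they connect every fiber \cite{ds}. This includes fibers in which some margins are zero, and we use it without further mention. The binomials of the moves are the $2\times2$ minors of a generic matrix, which form a reduced Gr\"obner basis for a suitable term order \cite[Chapter 5]{sturmfels}. Thus $G(\rr,\cc)$ is the undirected fiber graph of that basis. Rows and columns with sum zero can be deleted without changing the graph, so nothing is lost by assuming positive margins.

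\subsection{Notation from graph theory}

We follow \cite{diestel}. The set of neighbors of $u$ is $N(u)$, its size is $d(u)$, and $N[u]=N(u)\cup\{u\}$. The maximum degree of $G$ is $\Delta(G)$. A set $W$ of vertices is identified with the subgraph it induces, and $d_W(u)=|N(u)\cap W|$. Paths are \emph{disjoint} if they have no common inner vertex. By Menger's theorem, the largest number of disjoint paths between two non-adjacent vertices is the least size of a set of other vertices separating them.

A \emph{separation} is a partition $(A,S,B)$ of the vertices such that $A$ and $B$ are non-empty and no edge joins them. We call $A$ and $B$ its \emph{sides}, and we call a set of vertices \emph{mixed} if it meets both sides. A separation is \emph{minimum} if $|S|=\kappa(G)$. Complete graphs satisfy $\kappa=\delta$, and all other graphs have a minimum separation. So to prove $\kappa=\delta$ it is enough to show that $|S|\ge\delta$ for minimum separations.

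\section{The fiber graphs}

Write $G=G(\rr,\cc)$ and $\delta=\delta(G)$. The \emph{support} of a matrix is the set of cells in which it is non-zero. The move $[x,y]$ is \emph{valid} at a table $u$, meaning that $u+[x,y]$ is a table, exactly when $x,y\in\supp u$. Hence $d(u)$ is the number of independent pairs in $\supp u$.

In a table with two rows, call a column \emph{free} if both of its entries are positive. Let $\sigma$ and $\tau$ denote the numbers of positive entries in the first and the second row.

\begin{lem}\label{lem:deg}
Let $u$ be a table.
\begin{enumerate}[{\normalfont(a)}]
\item Suppose that exactly $\gamma$ of the $2\times2$ submatrices of $u$ are positive. Then there is a table $y$ with no positive $2\times2$ submatrix such that $\supp y\subseteq\supp u$ and $d(y)\le d(u)-\gamma$. In particular, $d(u)\ge\delta+\gamma$. If $m=2$, then $y$ has at most one free column.
\item If $m=2$, then $d(u)=(\sigma(u)-1)(\tau(u)-1)+n-1$.
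\end{enumerate}
\end{lem}

\begin{proof}
For (a), repeat a move inside a positive $2\times2$ submatrix until an entry vanishes. This shrinks the support, so by iterating we reach a table $y$ without such submatrices. Each of the $\gamma$ submatrices carries a move that is valid at $u$ but not at $y$.

For (b), there are $\sigma+\tau-n$ free columns, so $d(u)=\sigma\tau-(\sigma+\tau-n)$.
\end{proof}

\begin{lem}\label{lem:meet}
Let $(A,S,B)$ be a separation. A connected set $W$ that meets both $A\cup S$ and $B\cup S$ meets $S$. A $2$-connected set $W$ with at least two vertices in each of $A\cup S$ and $B\cup S$ has at least two vertices in $S$.
\end{lem}

\begin{proof}
If $W$ is mixed, then $W\cap S$ separates $W$. Otherwise one of $W\cap(A\cup S)$ and $W\cap(B\cup S)$ lies in $S$.
\end{proof}

We call $u,v$ a \emph{rhombus pair} if, after permuting rows and columns and possibly transposing,
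\begin{equation}\label{eq:rhombus}
v-u=\begin{pmatrix}-2&1&1\\2&-1&-1\end{pmatrix}
\end{equation}
on the first two rows and three columns, and $v=u$ elsewhere. Equation \eqref{eq:rhombus} is preserved if we exchange the first two rows and also exchange $u$ and $v$. When $u\in A$ and $v\in B$, this gives a symmetry between the two sides.

The supports of two moves $a\ne\pm b$ share at most two cells. If they share exactly two, then $b-a$ is either a move or the difference of a rhombus pair. This is why separations without rhombus pairs can be handled by looking around a single vertex.

\begin{prop}\label{prop:norhombus}
Let $(A,S,B)$ be a minimum separation of $G$. If there is no rhombus pair with $u\in A$ and $v\in B$, then $|S|\ge\delta$.
\end{prop}

\begin{proof}
Take $w\in S$. By minimality, $w$ has neighbors on both sides. Let $\mathcal A$ and $\mathcal B$ be the sets of moves leading from $w$ into $A$ and into $B$, and assume that $\alpha=|\mathcal A|\le\beta=|\mathcal B|$. With $Z=S\setminus N[w]$, we have
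\begin{equation}\label{eq:count}
|S|=d(w)+1-\alpha-\beta+|Z|.
\end{equation}
A table outside $N[w]$ with neighbors on both sides belongs to $Z$. Moreover, by the hypothesis and the remark above,
\begin{equation}\label{eq:onecell}
|\supp a\cap\supp b|\le1\qquad\text{for }a\in\mathcal A,\ b\in\mathcal B,\ b\ne-a.
\end{equation}

\component{The case $\alpha=1$}
Say $\mathcal A=\{a\}$ with $a=[11,22]$. Put $u=w+a$ and $Q=\{11,12,21,22\}$. Let $s_w$ and $s_u$ be the numbers of cells of $Q$ that are positive in $w$ and in $u$. Let $E$ be the number of positive cells of $w$ that lie in neither the first two rows nor the first two columns. Put $\eta=1$ if $s_w=4$ and $\eta=0$ otherwise, so that $-a$ is valid at $w$ exactly when $\eta=1$.

Choose an injection $x\mapsto x'$ from a set of $\min\{s_w,s_u\}$ cells of $Q\cap\supp w$ into $Q\cap\supp u$ that fixes all cells of $Q$ positive in both tables. If $x'\neq x$, then $x\in\{11,22\}$ and $x'\in\{12,21\}$. Now let $b\in\mathcal B\setminus\{-a\}$.
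\begin{itemize}
\item If $b$ subtracts from no cell of $Q$, assign to it the table $u+b$.
\item Otherwise \eqref{eq:onecell} gives $b=[x,t]$, where $x\in Q$ and $t$ is one of the $E$ cells above. If $x'$ is defined, assign to $b$ the table $u+[x',t]$.
\end{itemize}
The assigned table is adjacent to $w+b$. This is clear unless $x'\ne x$, and that case reduces by symmetry to the identity $a+[12,33]-[11,33]=[22,31]$. The assigned tables are distinct neighbors of $u$. None is in $N[w]$, since a sum of two moves sharing at most one cell has at least six non-zero entries. Hence they all lie in $Z$, and \eqref{eq:count} gives
\[
|S|\ge d(w)-\eta-E\max\{0,s_w-s_u\}.
\]

If $s_u\ge s_w$, the right-hand side is at least $\delta$ by Lemma~\ref{lem:deg}(a). Suppose that $s_u<s_w$. Then $s_w=4$ or $s_u=2$, so no row or column of $Q$ has more positive cells in $u$ than in $w$. Compare the independent pairs in the two supports. Inside $Q$, the table $u$ has one pair and $w$ has $1+\eta$. Each of the $E$ cells has $s_w-s_u$ fewer partners in $Q$ for $u$ than for $w$. No other cell outside $Q$ has more partners in $Q$ for $u$ than for $w$, and the pairs avoiding $Q$ are the same. Thus $d(u)\le d(w)-\eta-E(s_w-s_u)\le|S|$.

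\component{The case $\alpha\ge2$}
Let $\gamma$ be the number of positive $2\times2$ submatrices of $w$. A \emph{crossing pair} is a pair $\{a,b\}$ with $a\in\mathcal A$, $b\in\mathcal B$ and $b\ne-a$. There are at least $\alpha\beta-\gamma$ of them. Call a crossing pair \emph{cyclic} if the two supports share a cell from which at least one of the moves subtracts, and \emph{plain} otherwise.

A plain pair gives the table $w+a+b\in Z$, at $\ell_1$-distance $8$ from $w$. No other plain pair gives the same table. Indeed, as there is no cancellation, $a+b$ determines $\{a,b\}$ unless the two moves occupy the same two rows or the same two columns. In that case write $a=[x,y]$ and $b=[x',y']$ with $x,x'$ in a common line. The only other decomposition is $[x,y']+[x',y]$. It is not a crossing pair, because $w+[x,y']$ is adjacent to both $w+a$ and $w+b$ and so lies in $S$.

To a cyclic pair we attach a set $P$ of three pairwise independent cells of $\supp w$. If both moves subtract from the common cell, $P$ consists of the three cells from which they subtract. Otherwise $P$ consists of the three cells in which $a+b$ is negative.

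Fix such a set $P$, and number the rows and columns so that $P=\{11,22,33\}$. For $\{i,j,k\}=\{1,2,3\}$ put $\mu_i=[jj,kk]$. Each pair attached to $P$ has the form $\{\mu_i,\mu_j\}$ or $\{\mu_i,[ii,jk]\}$. Consider the two tables
\begin{gather*}
w-e_{11}-e_{22}-e_{33}+e_{12}+e_{23}+e_{31},\\
w-e_{11}-e_{22}-e_{33}+e_{13}+e_{21}+e_{32}.
\end{gather*}
Each is at $\ell_1$-distance $6$ from $w$ and determines $P$. Both are adjacent to every $w+\mu_i$, and for each $i$ they are $w+\mu_i+[ii,jk]$ and $w+\mu_i+[ii,kj]$ in some order. Let $p\ge1$ be the number of pairs attached to $P$, and let $\zeta$ be the number of these two tables that lie in $Z$. Then $\zeta\ge1$, and $\zeta=2$ if some $\{\mu_i,\mu_j\}$ is crossing.

Call $i$ \emph{active} if $\{\mu_i,[ii,jk]\}$ or $\{\mu_i,[ii,kj]\}$ is crossing. Both $[ii,jk]$ and $[ii,kj]$ differ by a move from $\mu_j$ and from $\mu_k$. So if $i$ is active, neither $w+\mu_j$ nor $w+\mu_k$ is on the side of $w+\mu_i$. In particular, at most two indices are active.
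\begin{itemize}
\item If no index is active, then $p\le2$ and $\zeta=2$.
\item If only $i$ is active, then every pair attached to $P$ contains $\mu_i$. Hence $p\le4$, and $\zeta=2$ as soon as $p\ge2$. If $p=4$, then $jk$ and $kj$ are positive cells, so $\gamma>0$.
\item If two indices are active, say $1$ and $2$, then $\{\mu_1,\mu_2\}$ is crossing, $w+\mu_3\in S$, and $\zeta=2$. By \eqref{eq:onecell}, the moves $[11,23]$ and $[22,13]$ cannot lead to opposite sides, and neither can $[11,32]$ and $[22,31]$. Hence $p\le3$.
\end{itemize}
In every case $p\le2\zeta$, with strict inequality if $\gamma=0$. Summing over all $P$ and adding the plain pairs, we obtain
\[
2|Z|\ge\alpha\beta-\gamma\ge2(\alpha+\beta-2)-\gamma,
\]
where the first inequality is strict if $\gamma=0$. Since $|Z|$ is an integer, it follows that $|Z|\ge\alpha+\beta-1-\gamma$, both for $\gamma=0$ and for $\gamma\ge1$. Now \eqref{eq:count} and Lemma~\ref{lem:deg}(a) give $|S|\ge d(w)-\gamma\ge\delta$.
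\end{proof}

Up to transposition, the tables of a rhombus pair differ in only two rows. We therefore settle two-row tables next.

\begin{prop}\label{prop:tworows}
If $m=2$, then $\kappa(G)=\delta$.
\end{prop}

\begin{proof}
We identify a table with its first row and write $e_j$ for the unit vectors. Let $h$ be the least value of $\min\{\sigma,\tau\}$ over all tables. By Lemma~\ref{lem:deg}, it is attained at a table with $\sigma+\tau\le n+1$, and so
\begin{equation}\label{eq:h}
n\ge2h-1,\qquad\delta\le(h-1)(n-h)+n-1.
\end{equation}
Let $c^*=\max_jc_j$. If $h\ge2$, then $r_1,r_2\ge c^*+1$, since no row fits into a single column. Also,
\begin{equation}\label{eq:unit}
\delta\le2n-4\quad\text{if some $c_j=1$ and some $r_i=c^*+1$},
\end{equation}
because row $i$ can then fill exactly two columns.

We use induction on $n$. Let $(A,S,B)$ be a minimum separation. By Proposition~\ref{prop:norhombus}, which covers $n=2$, we may assume that $n\ge3$ and
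\[
u=T+2e_1\in A,\qquad v=T+e_2+e_3\in B
\]
for some vector $T\ge0$. The common neighbors $T+e_1+e_2$ and $T+e_1+e_3$ lie in $S$.

\component{Three columns}
Let $n=3$. By \eqref{eq:h} we may assume that $h=2$, and we need a third vertex of $S$. Since $c_1+c_2+c_3\ge2c^*+2$, all $c_j$ are at least $2$. So each $j\in\{2,3\}$ satisfies $T_j>0$ or $v_j<c_j$. Each of these two conditions holds for some $j\in\{2,3\}$, because $\sigma(u),\tau(v)\ge2$. We may therefore assume that $T_2>0$ and $v_3<c_3$. With $M=e_3-e_2$, the path
\[
u,\quad u+M,\quad T+e_1+e_3+M,\quad v+M,\quad v
\]
avoids the two common neighbors and contains a third vertex of $S$.

\component{Two mixed levels}
From now on $n\ge4$. For $j\ge4$, a \emph{level} of column $j$ is the set of tables with a given $j$th coordinate. It is a fiber on the other $n-1$ columns. If a level $H$ is mixed, then its margins are positive, and $|S\cap H|\ge\delta(H)\ge n-2$ by induction. The level containing $u$ and $v$ is mixed. Suppose that, for some $j\ge4$, the level with coordinate $u_j+1$ or $u_j-1$ is mixed too.
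\begin{itemize}
\item If $h=1$, then $|S|\ge2n-4\ge n-1\ge\delta$.
\item Let $h\ge3$. After deleting column $j$, every table has $\sigma,\tau\ge h-1$ and $\sigma+\tau\ge n-1$. So both levels have minimum degree at least $(h-2)(n-h-1)+n-2=(h-1)(n-h)$. This number is at least $n-1$, as $n\ge h+2$. Hence $|S|\ge\delta$ by \eqref{eq:h}.
\item Let $h=2$, so that $\delta\le2n-3$. We are done unless $|S|=2n-4$, the two levels contain $S$, and both have minimum degree $n-2$. Every table of a mixed level has a neighbor in each level whose coordinate differs by one and lies between $0$ and $c_j$. Such a level meets $S$ by Lemma~\ref{lem:meet}, so $c_j=1$. By Lemma~\ref{lem:deg}(b), the level with coordinate $0$ contains a table in which one row has a single positive entry outside column $j$. As $h=2$, it is the second row. Hence $r_2=c^*+1$, and \eqref{eq:unit} applies.
\end{itemize}

\component{Unmixed neighboring levels}
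Let $\mathcal L$ be the set of vectors $\ell=\pm e_j$ with $j\ge4$ and $0\le(u+\ell)_j\le c_j$. Each $j\ge4$ contributes at least one. Let $H_\ell$ be the level of column $j$ with coordinate $(u+\ell)_j$. We may now assume that no $H_\ell$ is mixed. So there is a partition $\mathcal L=\mathcal X\cup\mathcal Y$ such that $H_\ell$ misses $A$ for $\ell\in\mathcal X$ and misses $B$ for $\ell\in\mathcal Y$. By the symmetry between the sides, assume $|\mathcal X|\ge|\mathcal Y|$. In particular, $\mathcal X\ne\emptyset$.

For a vector $g$, let $\Pi_g$ be the set of tables that agree with $u+g$ outside the first three columns, and put $\Pi=\Pi_0$. Each non-empty $\Pi_g$ is connected. Let $\sigma'$ and $\tau'$ be the counts $\sigma$ and $\tau$ restricted to the first three columns. The neighbors of a table $x\in\Pi$ are as follows.
\begin{itemize}
\item There are $d_\Pi(x)=(\sigma'(x)-1)(\tau'(x)-1)+2$ in $\Pi$.
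\item For $\ell\in\mathcal L$, there are $d_\ell(x)\in\{1,2,3\}$ in $\Pi_\ell$. Here $d_\ell=\sigma'$ if $\ell$ has positive sign, and $d_\ell=\tau'$ otherwise.
\item There is one in $\Pi_{\ell+\ell'}$ whenever $\ell,\ell'\in\mathcal L$ have opposite signs and belong to different columns.
\end{itemize}
All these sets meet $S$ by Lemma~\ref{lem:meet}. For $\ell\in\mathcal X$, all neighbors of $A\cap\Pi$ in $\Pi_\ell$ lie in $S$, and likewise for $\mathcal Y$ and $B$.

Suppose first that $\mathcal X=\{\ell\}$ and $\mathcal Y=\{-\ell\}$. Then $n=4$, so $h\le 2$ and $\delta\le5$. We have $|S|\ge2+d_\ell(u)+d_{-\ell}(v)$, which suffices unless $d_\ell(u)=d_{-\ell}(v)=1$. Since $\tau'(u)\ge2$, this means $\sigma'(u)=\tau'(v)=1$, and therefore $c_2=c_3=1$. Now either $h=1$, or $r_1+r_2\le2c^*+2$ forces $r_1=c^*+1$. By \eqref{eq:h} or \eqref{eq:unit}, $\delta\le4\le|S|$.

In all other cases we can choose, for each $\ell\in\mathcal Y$, some $\ell'\in\mathcal X$ in a different column. The sets $\Pi_{\ell+\ell'}$ so obtained are pairwise disjoint, and $\Pi_{\ell+\ell'}\subseteq H_\ell\cap H_{\ell'}\subseteq S$.

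If $\ell$ and $\ell'$ have opposite signs, then $\Pi_{\ell+\ell'}$ is a translate of $\Pi$. It has at least four elements, and only one is needed to account for a neighbor of $x$. If both signs are positive, then $\Pi_{\ell+\ell'}$ contains no neighbor of $x$. Put $s=u_1+u_2+u_3$, so that $2\le s\le c_1+c_2+c_3-2$. The set is a fiber on three columns with first row sum $s-2$. If $s\ge3$, it has at least three elements by Lemma~\ref{lem:deg}(b). If $s=2$, it has one element, and $d_\ell(x)\le2$. Two negative signs are treated in the same way, using the second row.

Thus, for $\ell\in\mathcal Y$, the spare elements of $\Pi_{\ell+\ell'}$ and one vertex of $S\cap\Pi_\ell$ together number at least $d_\ell(x)$. It follows that, for every $x\in\Pi$,
\begin{equation}\label{eq:surplus}
|S|-d(x)\ge|S\cap\Pi|-d_\Pi(x)+\sum_{\ell\in\mathcal X}\bigl(|S\cap\Pi_\ell|-d_\ell(x)\bigr).
\end{equation}
If some $x\in A\cap\Pi$ has $d_\Pi(x)\le|S\cap\Pi|$, the right-hand side is non-negative and we are done. Otherwise $|A\cap\Pi|\ge2$, and every $x\in A\cap\Pi$ has $d_\Pi(x)\ge3$, so $\sigma'(x),\tau'(x)\ge2$. Two tables of $\Pi$ have at most one common neighbor in $\Pi_\ell$. Hence $|S\cap\Pi_\ell|\ge3$ for all $\ell\in\mathcal X$. By Lemma~\ref{lem:deg}(a), some $x\in\Pi$ has $\sigma'(x)+\tau'(x)\le4$. Then either $d_\Pi(x)=2$, or $d_\Pi(x)=3$ and $d_\ell(x)=2$ for all $\ell$. As $|S\cap\Pi|\ge2$ and $\mathcal X\ne\emptyset$, in both cases \eqref{eq:surplus} gives $|S|\ge d(x)\ge\delta$.
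\end{proof}

We now pass to an arbitrary number of rows.

\begin{thm}\label{thm:main}
For all $\rr$ and $\cc$, we have $\kappa(G(\rr,\cc))=\delta(G(\rr,\cc))$.
\end{thm}

\begin{proof}
Let $(A,S,B)$ be a minimum separation. By Proposition~\ref{prop:norhombus}, after transposing and renumbering we may assume that $u\in A$ and $v\in B$ satisfy \eqref{eq:rhombus}. By Proposition~\ref{prop:tworows}, we may assume that $m\ge3$.

\component{Layers}
Call rows $3,\dots,m$ the \emph{lower part} of a table. A \emph{layer} is the set of all tables with a given lower part. It is a two-row fiber, and we call its column sums \emph{capacities}. The word \emph{free} now refers to the first two rows. By Proposition~\ref{prop:tworows} and Lemma~\ref{lem:deg}(b), a layer with at least three positive capacities is $2$-connected.

Let $\Lambda$ be a layer, $t=kl$ a positive cell of its lower part, and $j\ne l$ a column of positive capacity. Let $\Lambda(j,t)$ be the layer whose lower part arises by moving one unit from $kl$ to $kj$. This lowers the capacity of $j$ by one and raises that of $l$ by one. The edges from $\Lambda$ to $\Lambda(j,t)$ come from the moves $[1j,t]$ and $[2j,t]$. So a table of $\Lambda$ has two neighbors in $\Lambda(j,t)$ if its column $j$ is free, and one otherwise. We also need the following fact.
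\begin{quote}
$(*)$ If $j$ has capacity at least two in $\Lambda$, then any two tables of $\Lambda$ together have at least two neighbors in $\Lambda(j,t)$.
\end{quote}
Otherwise column $j$ is free in neither table, and they can be named so that $x+[1j,t]=x'+[2j,t]$ with both moves valid. Then $x_{1j}\ge2$ and $x'_{1j}=0$, which contradicts $x_{1j}-1=x'_{1j}$.

Let $\Phi$ be the layer of $u$ and $v$. Its first three capacities are positive. The other layers containing neighbors of $\Phi$ are the layers $\Phi(j,t)$ and those reached by a move within the lower part. These are all distinct. Let $L$ be their number, and let $E_j$ be the number of positive cells of the lower part outside column $j$. Then
\begin{equation}\label{eq:layerdeg}
d(y)=d_\Phi(y)+L+\sum_{j\text{ free in }y}E_j\qquad(y\in\Phi).
\end{equation}
Each of the $L$ layers meets $S$ by Lemma~\ref{lem:meet}. Call a layer other than $\Phi$ \emph{heavy} if it has at least two vertices in $S$, and let $\theta$ be the number of heavy layers in $G$. Then
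\begin{equation}\label{eq:layercount}
|S|\ge|S\cap\Phi|+L+\theta.
\end{equation}

\component{Two tables for comparison}
Let $j$ have capacity at least two in $\Phi$. Say that $A$ \emph{doubles} at $j$ if $|A\cap\Phi|\ge2$ or $j$ is free in $u$. In that case $A\cap\Phi$ has at least two neighbors in every $\Phi(j,t)$. Make the same definition for $B$ and $v$. The layers $\Phi(j,t)$ are $2$-connected. So if both sides double at $j$, these layers are heavy by Lemma~\ref{lem:meet}, and $\theta\ge E_j$.

There is a table $y_A\in\Phi$ with $d_\Phi(y_A)\le|S\cap\Phi|$ and at most one free column, such that $A$ doubles at that column if it exists. Indeed, if $A\cap\Phi=\{u\}$, then $d_\Phi(u)\le|S\cap\Phi|$, and we apply Lemma~\ref{lem:deg}(a) to $u$ within $\Phi$. Otherwise we apply it to a table of minimum degree in $\Phi$ and use Proposition~\ref{prop:tworows}. Choose $y_B$ in the same way.

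By \eqref{eq:layerdeg} and \eqref{eq:layercount}, we are done if $y_A$ or $y_B$ has no free column, or if both sides double at one of their free columns. So let $f$ and $g$ be the free columns of $y_A$ and $y_B$, and suppose that $B$ does not double at $f$ and $A$ does not double at $g$.

\component{The remaining case}
Now $\Phi\setminus S=\{u,v\}$. Column $f$ is free in $u$ but not in $v$, and column $g$ is free in $v$ but not in $u$. Hence $f$ and $g$ are distinct elements of $\{1,2,3\}$. By the symmetry between the sides we may assume that $g\ne1$, say $g=2$. Then $v+[13,22]$ is a table of $S\cap\Phi$ that is not adjacent to $u$. Consequently
\[
|S\cap\Phi|\ge d_\Phi(u)+1\ge d_\Phi(y_A)+1,
\]
and it suffices to prove that $\theta\ge E_g$ or $\theta\ge E_f-1$.

If all layers $\Phi(g,t')$ are heavy, then $\theta\ge E_g$. So fix a cell $t'$, in row $k$ say, for which $\Phi(g,t')$ is not heavy. This layer is $2$-connected, contains two neighbors of $v$, and has exactly one vertex in $S$. Hence all its other vertices, of which there are at least two, lie in $B$. In the same way, a layer $\Phi(f,t)$ that is not heavy has at least two vertices in $A$.

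Let $t\ne kg$ be a positive cell of the lower part of $\Phi$ outside column $f$. We assign a heavy layer to $t$. If $\Phi(f,t)$ is heavy, we take it. Suppose it is not. Then $t\ne t'$, for otherwise $\Phi(g,t')=\Phi(f,t)(g,kf)$, and by $(*)$ this layer would contain two vertices outside $B$. Therefore the layer
\[
\Psi_t=\Phi(f,t)(g,t')=\Phi(g,t')(f,t)
\]
is defined. Its first three capacities are positive, so it is $2$-connected. By two applications of $(*)$, it has at least two vertices in each of $A\cup S$ and $B\cup S$, and hence at least two in $S$. We assign $\Psi_t$ to $t$.

The entry in cell $kg$ is larger on each $\Psi_t$ than on $\Phi$ and on the layers of the form $\Phi(f,\cdot)$. Within each of the two kinds of assigned layers, different cells $t$ give different lower parts. So the assigned layers are heavy and distinct, and $\theta\ge E_f-1$.
\end{proof}

In particular, the restriction $r>2$ in Potka's theorem is unnecessary.

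\begin{cor}
For all $n\ge2$ and $r\ge1$, we have $\kappa(G(n,r))=\binom n2$.
\end{cor}

\begin{proof}
A regular bipartite multigraph of positive degree has a perfect matching. So every table has $n$ pairwise independent positive cells, and its degree is at least $\binom n2$. The diagonal table has exactly this degree.
\end{proof}

We turn to paths between two given tables. We first show that deleting a moderate number of vertices leaves one dominant component, and then that a short random walk reaches it.

In the next two lemmas, $3\le m\le n$ and $n$ is larger than a suitable absolute constant. All constants in the $O$-notation are absolute. Let $r_1$ be the largest row sum, and put
\[
\rho=r_2+\dots+r_m\ge2,\qquad q=\min\{\rho,7\}.
\]
Fix a set $X$ of at most $\Delta(G)+n$ vertices. Since $\Delta(G)\le\binom{mn}2$, we have $|X|=O(n^4)$. If $q<7$, then $|X|=O(n)$, because a table has at most $n+\rho$ positive cells and every valid move subtracts from one of the at most $\rho$ positive cells outside the first row.

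A \emph{transversal} is a $0/1$ matrix with exactly one $1$ in each column, and its \emph{type} is its vector $\lambda$ of row sums. A type is \emph{admissible} if $\lambda_i\le\min\{r_i,n-q\}$ for all $i$. Let $\lambda$ be admissible, and let $T$ be a non-negative integer matrix with row sums $r_i-\lambda_i$ and column sums $c_j-1$. The tables $T+\omega$, where $\omega$ runs through the transversals of type $\lambda$, form the \emph{slice} with \emph{base} $T$.

\begin{lem}\label{lem:giant}
There is a component $\Gamma$ of $G-X$ that contains all but $O(n^{q-1})$ vertices of every slice.
\end{lem}

\begin{proof}
Let $W$ be a slice. Its diameter $D$ is less than $n$, and permuting the columns of $\omega$ shows that $W$ is vertex-transitive. We use a standard averaging argument for such graphs; compare \cite{bs}. For each ordered pair of vertices of $W$, choose a shortest path in $W$ uniformly at random. The expected number of these paths through a vertex is the same for all vertices, so it is at most $(D+1)|W|$. Thus at most $(D+1)|W||X|$ ordered pairs are not joined in $W-X$. Hence some vertex is joined in $W-X$ to all but at most $(D+1)|X|$ vertices of $W$.

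If $q<7$, the only admissible type is $(n-\rho,r_2,\dots,r_m)$, and the base is zero outside the first row. So there is only one slice. It has $D\le\rho$, and $(D+1)|X|=O(n)$, which suffices as $q\ge2$.

Let $q=7$, so that $(D+1)|X|=O(n^5)$. If a type on $n'\ge3s$ columns has all entries at most $n'-s$, then some set of its entries has sum between $s$ and $n'-s$. So there are at least $\binom{n'}s$ transversals of that type. In particular $|W|\ge\binom n7$, and a unique component $\Gamma(W)$ of $G-X$ contains all but $O(n^5)$ vertices of $W$. We show that it does not depend on $W$.

Suppose that $W$ and $W'$ have the same type and that their bases $T$ and $T'$ differ by a move. Then $T+\omega$ is adjacent to $T'+\omega$ for every $\omega$, so $\Gamma(W)=\Gamma(W')$. The bases of a given type form a fiber, so $\Gamma(W)$ depends only on the type.

Next, suppose that $\lambda$ and $\lambda'=\lambda-e_k+e_i$ are admissible, with $i\ne k$. A base $T$ of type $\lambda$ has a positive cell $ij$, and $T'=T-e_{ij}+e_{kj}$ is a base of type $\lambda'$. The two slices share all tables $T+\omega$ with $\omega_{kj}=1$. There are at least $\binom{n-1}6$ of them, so the two components agree. Any two admissible types are linked by steps of this kind.
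\end{proof}

\begin{lem}\label{lem:escape}
There is an absolute constant $0<\varepsilon\le1$ with the following property. If $u$ is a vertex with $N(u)\not\subseteq X$ and $|X\setminus\{u\}|\le d(u)+\varepsilon n$, then $u$ has a neighbor in $\Gamma$.
\end{lem}

\begin{proof}
Put $U=N(u)\setminus X$. Then $|X\setminus N[u]|\le|U|+\varepsilon n\le(1+\varepsilon n)|U|$. We construct a random walk $z_0,z_1,\dots,z_q$ in $G$ with the following properties.
\begin{enumerate}[(i)]
\item The vertex $z_0$ is uniform in $U$, and each step is uniform among at least $n/2$ choices.
\item For $1\le s<q$, we have $z_s\notin N[u]$, and each table is the end of $O(1)$ possible sequences $(z_0,\dots,z_s)$.
\item Given $z_0$, the table $z_q$ lies in a fixed slice, and each table is the end of $O(1)$ possible sequences $(z_1,\dots,z_q)$.
\end{enumerate}
By (i) and (ii), the probability that $z_s\in X$ for some $1\le s<q$ is $O(|X\setminus N[u]|/(n|U|))=O(\varepsilon+1/n)$. By (i), (iii) and Lemma~\ref{lem:giant}, the probability that $z_q\notin\Gamma$ is $O(1/n)$. For small $\varepsilon$ and large $n$, some walk therefore avoids $X$ and ends in $\Gamma$, which proves the lemma.

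In the construction, a column is \emph{used} once it has been involved in the move $z_0-u$ or in a step of the walk.

\component{Spread tables}
Suppose that there is a transversal $\omega\le u$ with all row sums at most $n-20$. In each step, choose two cells $x,y\in\supp\omega$ in unused columns and different rows, and apply $[x,y]$. At least $n-14$ columns are unused before any step, and their cells of $\omega$ do not all lie in one row. So there are at least $n-15$ choices.

The table $z_s$ differs from $u$ in exactly the $2s+2$ used columns. The whole sequence is determined by $z_s$ and the ordered division of these columns into pairs. This gives (ii) and the count in (iii). Finally, fix a transversal $\omega'\le z_0$ that agrees with $\omega$ outside the two columns of $z_0-u$. Its row sums are at most $n-18$, so its type is admissible, and $z_q$ lies in the slice with base $z_0-\omega'$.

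\component{Concentrated tables}
Suppose that there is no such transversal. Take any transversal $\omega\le u$. One of its rows, say row $i$, has sum greater than $n-20$. Let $J$ be the set of columns in which $u$ has a positive entry outside row $i$. Then $|J|<20$. Otherwise we could alter $\omega$ to have exactly $20$ ones outside row $i$, and the previous case would apply.

Regard an entry of value $p$ as $p$ tokens. The table $z_0$ has at least $\rho\ge q$ tokens outside row $i$. At most one of them lies outside the columns $J$. If there is one, the two rows of the move $z_0-u$ are row $i$ and the row of this token. Since $m\ge3$, there is a row $k\ne i$ such that $\{i,k\}$ is not the pair of rows of $z_0-u$. So we can fix, depending on $z_0$, a list of $q$ distinct tokens of $z_0$ outside row $i$ such that the first is in row $k$ and the first $q-1$ are in columns of $J$. Let $x_1,\dots,x_q$ be their cells. In step $s$, choose an unused column $l\notin J$ and apply $[x_s,il]$. There are at least $n-26$ choices.

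The matrix $z_1-u$ has at least three non-zero rows. For $s\ge2$, the matrix $z_s-u$ has at least two negative entries in row $i$. Hence $z_s\notin N[u]$ for $s\ge1$. For $s<q$, each of the first $s$ steps involves a column of $J$ and one of the at most $s+1$ columns $l\notin J$ in which $z_s$ differs from $u$. Column $l$ of $z_s-u$ shows the rows and the signs of that step. So $z_s$ leaves $O(1)$ possibilities for the steps, and these determine $z_0$. This proves (ii).

Given $z_0$, the table $z_q$ determines the chosen columns up to order. Let $J'$ consist of $J$ and the columns of $z_0-u$, so that $|J'|\le20$. On $J'$, the table $z_q$ does not depend on the chosen columns. Define a transversal $\omega'\le z_q$ by taking a fixed positive cell in each column of $J'$, the moved token in each chosen column, and the cell of row $i$ in every other column. Then $z_q-\omega'$ depends only on $z_0$. Row $i$ of $\omega'$ has sum between $n-27$ and $n-q$, so the type is admissible. This proves (iii).
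\end{proof}

\begin{thm}\label{thm:local}
There are absolute constants $n_0$ and $\varepsilon>0$ such that the following holds whenever $m,n\ge3$ and $\max\{m,n\}\ge n_0$. Let $u,v$ be distinct vertices of $G(\rr,\cc)$, and put $k=\min\{d(u),d(v)\}$.
\begin{enumerate}[{\normalfont(a)}]
\item There are $k$ disjoint paths between $u$ and $v$.
\item If a set of at most $k+\varepsilon\max\{m,n\}$ other vertices separates $u$ from $v$, then it contains $N(u)$ or $N(v)$. In particular, every minimum separating set of $G(\rr,\cc)$ is the neighborhood of a vertex.
\end{enumerate}
\end{thm}

\begin{proof}
By transposing, assume that $m\le n$. Let $X$ be a set of at most $k+\varepsilon n$ vertices other than $u$ and $v$. If $X$ contains neither $N(u)$ nor $N(v)$, then $u,v\in\Gamma$ by Lemma~\ref{lem:escape}, so $X$ does not separate them. This proves (b), since a minimum separating set has $\delta\le k$ elements. For non-adjacent $u$ and $v$, part (a) follows by Menger's theorem.

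Let $u$ and $v$ be adjacent, and let $Y$ be a set of at most $k-2$ other vertices. Apply Lemma~\ref{lem:escape} with $X=Y\cup\{u,v\}$. Both $u$ and $v$ have a neighbor in $\Gamma$, so $Y$ does not separate them in the graph obtained by deleting the edge $uv$. Menger's theorem gives $k-1$ disjoint paths in that graph, and the edge $uv$ is one more.
\end{proof}

\section*{Appendix}

Two examples show that Theorem~\ref{thm:local}(a), unlike Theorem~\ref{thm:main}, needs hypotheses on the dimensions.

First, it fails for two rows and every $n\ge4$. Take $\rr=(2,2n-2)$ and $\cc=(2,\dots,2)$, and identify tables with their first rows. The tables $u=e_1+e_2$ and $v=e_3+e_4$ are non-adjacent and have the same degree. The table $2e_1$ is adjacent to $u$, and all its neighbors lie in $N[u]$. Hence $N(u)\setminus\{2e_1\}$ separates $u$ from $v$, although it has only $d(u)-1$ elements.

Second, it fails for $3\times3$ tables. Take $\rr=\cc=(1,K,K)$ with $K\ge5$. The tables
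\[
\begin{pmatrix}0&1&0\\1&x&K-1-x\\0&K-1-x&x+1\end{pmatrix}
\]
with $x=1$ and $x=3$ both have degree $7$. Every path between them passes through a table with central entry $2$. There are at most five such tables, because the first row and column can be filled in five ways and the central entry then determines the rest.

We do not know the least possible value of $n_0$, nor whether Theorem~\ref{thm:local}(a) holds for $G(n,r)$ for every $n\ge3$.

\end{document}
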